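\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\wa}{\omega_{\mathrm{a}}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Sym}{Sym}

\title{Every Smooth Convex Bound on the Spectral Norm\\Multiplies Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Power iteration estimates the Lipschitz constant of a linear layer with a few matrix-vector products, but it can underestimate it. Gram iteration returns a smooth convex upper bound, and pays for it with matrix-matrix products. We prove that this price is inherent. From any arithmetic program that evaluates a tight, smooth and convex upper bound on the spectral norm, we extract an algorithm for approximate matrix multiplication with the same exponent. No symmetry of the bound is assumed, and the program has full access to the weights. In particular, a polynomial norm with the degree and precision of Gram iteration cannot run at the cost of power iteration, unless dense matrices can be multiplied to any fixed relative error in nearly quadratic time. For sparse linear networks with three layers we also give a lower bound without any regularity assumption. Under a nondeterministic hardness hypothesis for Max-3-SAT, a guaranteed bound on a network of size $N$ needs time $N^{5/4-o(1)}$, while power iteration takes nearly linear time.
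\end{abstract}

\section{Introduction}

The spectral norms of the layers of a neural network bound its Lipschitz constant. They are used to stabilize training \citep{miyato} and to certify robustness \citep{tsuzuku}. A certificate needs a value that is never below the true norm. A regularizer should also be smooth, and preferably convex, as a function of the weights.

Power iteration (PI) offers none of these guarantees, but it approximates the norm of a $d\times d$ matrix with high probability in $O(d^2\log d)$ operations \citep{kw}. \citet{delattre23} introduced Gram iteration (GI), which has all three properties, and which now serves in formally verified robustness certification \citep{murray}. As its authors point out, GI is not matrix-free: every step is a full matrix product. This leaves a basic question. \emph{Is there a bound with the guarantees of GI and the cost of PI?}

The question is not about computing one given function. There are many functions within a factor of two of the spectral norm, and they need not satisfy any algebraic identity or have any symmetry. Moreover, a lower bound has to distinguish them from PI, which is fast and gives a correct answer on most inputs.

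In this paper, we show that every such function contains a matrix multiplication algorithm. At a suitable point, and after linear substitutions, its third derivative is correlated with the matrix multiplication tensor. The rank of this derivative is at most nine times the number of nonlinear operations in any program for the function. Table~\ref{tab:summary} summarizes the consequences, together with a second result that applies to arbitrary algorithms on sparse networks.

The main theorem has two limits. First, it produces \emph{approximate} matrix multiplication. To our knowledge, no algorithm for that task has a better exponent than exact multiplication, but the two exponents are not known to be equal. We obtain exact multiplication when the bound is orthogonally invariant. Second, the proof uses convexity and smoothness. We do not settle the complexity of arbitrary deterministic algorithms on a single matrix.

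\begin{table}[h]
\centering
\caption{Cost of approximating the spectral norm within a constant factor, up to subpolynomial factors. The exponents of exact and approximate matrix multiplication are $\omega$ and $\wa$. ``Smooth'' means $\beta=d^{o(1)}$ in Definition~\ref{def:smooth}. The last row is conditional.}
\label{tab:summary}
\vspace{0.1cm}
\begin{tabular}{llcl}
\toprule
\textbf{Input} & \textbf{Method} & \textbf{Upper bound} & \textbf{Cost}\\
\midrule
$d\times d$ matrix & Power iteration & no & $d^2$\\
 & Gram iteration & yes & $d^{\omega}$\\
 & Any smooth convex bound (Theorem~\ref{thm:main}) & yes & $\ge d^{\wa}$\\
 & \quad if orthogonally invariant & yes & $\ge d^{\omega}$\\
\midrule
Three sparse layers, & Power iteration & no & $N$\\
total size $N$ & Any algorithm (Theorem~\ref{thm:sparse}) & yes & $\ge N^{5/4}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

For a matrix $A$ with singular values $\sigma_1\ge\dots\ge\sigma_d$, GI sets $A^{(1)}=A$ and $A^{(t+1)}={A^{(t)}}^\top A^{(t)}$. With $p=2^t$,
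\begin{equation}\label{eq:gi}
\sigma_1^p\ \le\ \norm{A^{(t)}}_F^2=\sum_i\sigma_i^p\ \le\ d\,\sigma_1^p .
\end{equation}
The bound it returns is the Schatten $p$-norm, a polynomial norm in the sense of \citet{ahmadi}. \citet{delattre24} extend the method to zero padding. The bounds of \citet{singla} and \citet{araujo} for convolutions trade precision for speed. In optimization, the smoothing of the largest eigenvalue by \citet{nesterov} also needs dense matrix operations, which motivated the stochastic smoothing of \citet{daspremont}.

When a matrix is seen only through its products with vectors, deterministic methods are handled by adversary arguments; see \citet{derezinski} for a recent separation of this kind. Such arguments do not apply to programs that can read the weights. In that setting, \citet{bhattacharjee} approximate singular values deterministically and faster than matrix multiplication, with additive error $\epsilon d$ for bounded entries. This does not give a constant factor on typical matrices, whose norm is of order $\sqrt d$.

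The known reductions from matrix multiplication that are closest to ours rely on exactness or high precision. \citet{bs} treat the determinant, and \citet{andrews} treats polynomials that vanish on all matrices of low rank. \citet{musco} reduce triangle detection to very precise estimation of Schatten norms and other spectral sums. We know of no earlier lower bound for a class of functions specified only up to a constant factor of the spectral norm.

For products of matrices, a guaranteed relative bound includes a zero test. \citet{kunnemann} studies the consequences of derandomizing the test of \citet{freivalds} for dense products. \citet{williams} shows that nondeterministic hardness of satisfiability obstructs fast deterministic identity testing for general circuits. Theorem~\ref{thm:sparse} follows their guess-and-verify strategy, with the splitting of Max-3-SAT into groups of variables used by \citet{lincoln}.

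\section{Background on Programs and Matrix Multiplication}

We write $\norm{\cdot}$ for the spectral norm of a matrix and $D^jf$ for the $j$-th derivative of $f$, seen as a $j$-linear form.

\begin{definition}[Program]
A program is a finite computation tree on real inputs. A node may form an affine combination of inputs and earlier results, with arbitrary real coefficients, or branch on the sign of a result. It may also perform a \emph{nonlinear operation}: a product, a quotient, or a univariate function that is $C^3$ on an open set containing its argument. The \emph{cost} of the program is the largest number of nonlinear operations on a path.
\end{definition}

Roots, logarithms and exponentials each count as one operation. Fixed linear maps, such as Fourier transforms and sketches, are free. The cost is therefore at most the usual operation count.

A bilinear map $(X,Y)\mapsto C$ on $n\times n$ matrices is identified with the trilinear form $\tr(CZ)$. Matrix multiplication is $M_n(X,Y,Z)=\tr(XYZ)$. The \emph{rank} of a trilinear form is the least number of products of three linear forms that sum to it. We give trilinear forms the Euclidean inner product of their coefficients, so that $\norm{M_n}_F^2=n^3$. The \emph{correlation} of $T\neq0$ with matrix multiplication is
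\[
\rho(T)=\frac{|\langle T,M_n\rangle|}{\norm{T}_F\,\norm{M_n}_F} .
\]
We denote by $\omega$ the exponent of exact matrix multiplication, which is the same over $\R$ and $\mathbb C$. A recent preprint gives $\omega\le 9/4$ \citep{openai}. By Bini's theorem, if $M_n$ is a limit of forms of rank at most $r$, then $r\ge n^\omega$ \citep[Chapter~15]{bcs}.

\begin{definition}[Approximate exponent]
Let $\wa$ be the infimum of the $\alpha\ge2$ with the following property. For all $n$ and $0<\epsilon<1$, some bilinear map $C$ can be evaluated with $O(n^\alpha/\epsilon^2)$ arithmetic operations, additions included, and satisfies
\[
\E\norm{C(X,Y)-XY}_F^2\le\epsilon^2\,\E\norm{XY}_F^2
\]
for independent standard Gaussian $n\times n$ matrices $X$ and $Y$.
\end{definition}

Clearly $2\le\wa\le\omega$. The task is to get a fixed number of correct digits in a typical entry, as a product in low-precision arithmetic does. It is much more demanding than the guarantee $\epsilon\norm{X}_F\norm{Y}_F$ of sampling methods \citep{drineas}, which is larger by a factor $\sqrt n$ on these inputs.

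A single tensor with small rank and large correlation is enough to bound $\wa$. The idea is close to the use of the \emph{efficacy} of a tensor by \citet{alman}.

\begin{prop}\label{prop:amplify}
For $n\ge2$, every nonzero trilinear form $T$ on $n\times n$ matrices satisfies
\[
\max\{\rank T,\ n^2\}\ \ge\ \rho(T)^2\,n^{\wa} .
\]
\end{prop}

\section{Cost of Upper Bounds on the Lipschitz Constant}

All proofs are given in Appendix~\ref{sec:proofs}.

\subsection{Smooth convex bounds}

\begin{definition}[Smooth bound]\label{def:smooth}
Let $\eta,\beta>0$. A convex function $f:\R^{d\times d}\to\R$ is an \emph{$(\eta,\beta)$-bound} if it is $C^4$ away from $0$ and, whenever $\norm{A}\ge1$,
\[
\norm{A}\le f(A)\le(1+\eta)\norm{A},
\qquad
|D^4f(A)[H_1,H_2,H_3,H_4]|\le\beta\prod_{i=1}^4\norm{H_i}
\quad\text{for all }H_1,\dots,H_4 .
\]
\end{definition}

A more precise bound has to bend more sharply where singular values meet. The quantity that matters is $\beta\eta^3$. We will see that for GI it is polylogarithmic in $d$ and $1/\eta$.

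\begin{thm}[\textbf{Main result}]\label{thm:main}
Let $d\ge2$, and let $f$ be an $(\eta,\beta)$-bound on $\R^{d\times d}$ computed by a program of cost $s$. Let $q$ be the smallest even integer with $q\ge(\eta+7/2)^2+1$, and let $n=\lfloor(d-1)/q\rfloor$.
\begin{itemize}
\item[(i)] If $n\ge1$, there is a trilinear form $T$ on $n\times n$ matrices such that
\[
\rank T\le9s,\qquad \rho(T)^2\ge\frac{1}{3200\,q^6\,\beta\eta^3\,(1+2\ln n)} .
\]
\item[(ii)] For an absolute constant $c_0>0$,
\[
s+d^2\ \ge\ \frac{c_0\,d^{\wa}}{(1+\eta)^{18}\,(1+\beta\eta^3)\,\ln d} .
\]
\item[(iii)] If $f(UAU^\top)=f(A)$ for all $A$ and all orthogonal $U$, then $9s\ge n^\omega$, whatever the value of $\beta$.
\end{itemize}
\end{thm}

Thus a family of bounds with $1+\eta\le d^{o(1)}$, $\beta\eta^3\le d^{o(1)}$ and cost $d^{\alpha+o(1)}$, where $\alpha\ge2$, implies $\wa\le\alpha$.

We describe the argument. A tight bound distinguishes matrices that have the same trace and Frobenius norm but different spectra. This forces its third derivative, averaged over rotations, to contain a multiple of $M_n/n$. That fact alone proves nothing. For a unit vector $g$, the form $g^\top XYZg$ averages to $M_n/n$, yet it has rank at most $n^2$ and correlation only $n^{-1/2}$. Forms of this kind are what PI computes.

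To exclude them, we pass to the envelope of \citet{moreau}, which may perturb the input slightly in Frobenius norm in order to lower the bound. Such perturbations can hide the top singular vectors from a few test vectors $g$. They cannot defeat a bound that is valid on every input, so the envelope still distinguishes the two spectra. Its third derivative has rank no larger than that of $f$. Finally, convexity and smoothness bound the Euclidean norm of this derivative by roughly $\sqrt n$, which is the norm of $M_n/n$.

Some regularity is necessary in this model. A program can round a normalized matrix to $O(\log d)$ bits and run $O(\log\log d)$ Gram steps exactly, packing each row into one long number and unpacking the products by comparisons \citep{pan}. This gives a discontinuous bound in $d^2\log^{O(1)}d$ operations. It saves nothing in bit complexity, since the packed numbers have more than $d$ bits.

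\subsection{Polynomial norms and convolutional layers}

For polynomial norms, smoothness need not be assumed.

\begin{prop}\label{prop:poly}
Let $P$ be a homogeneous polynomial of degree $p\ge2$ on $\R^{d\times d}$. Suppose that $P^{1/p}$ is a norm and that, for some $\Lambda\ge2$,
\[
\norm{A}^p\le P(A)\le\Lambda\norm{A}^p\quad\text{for all }A .
\]
Then $P^{1/p}$ is an $(\eta,\beta)$-bound with $1+\eta=\Lambda^{1/p}$ and $\beta\eta^3=O(\Lambda^{7/p}\ln^3\Lambda\,\ln^4p)$. The cost $s$ of any program for $P$ satisfies
\[
s+d^2\ \ge\ \frac{c_1\,d^{\wa}}{\Lambda^{25/p}\,\ln^3\Lambda\,\ln^4p\,\ln d}
\]
for an absolute constant $c_1>0$.
\end{prop}

By \eqref{eq:gi}, the $t$-th Gram iterate has $p=2^t$ and $\Lambda=d$, and it uses $t-1$ matrix products. Once $2^t\ge\ln d$, \emph{every} polynomial norm with this degree and this guarantee has $s+d^2=\Omega(d^{\wa}/(t\ln d)^4)$. The exponent remains $\wa$ for degrees $p$ and ranges $\Lambda$ as large as $\exp(d^{o(1)})$, provided that the approximation factor $\Lambda^{1/p}$ is $d^{o(1)}$.

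These results carry over to convolutional layers with $d$ input and $d$ output channels, odd kernel size and stride one. If the central tap of a filter is $A$ and its other taps vanish, the layer is $I\otimes A$, for every input size and every size-preserving padding. A bound on filters therefore restricts to a bound on matrices, at no greater cost. Hence the convolutional structure cannot remove the matrix product in the channel dimension.

\subsection{Arbitrary algorithms on sparse networks}

We now drop convexity and smoothness, and count bit operations. The Lipschitz constant of a linear network with three layers is $\norm{W_3W_2W_1}$. Suppose that the $W_i$ are sparse integer matrices of total bit length $N$, with entries of $\log^{O(1)}N$ bits. Then PI finds this constant within a factor of two, with high probability, in time $N\log^{O(1)}N$.

\begin{thm}\label{thm:sparse}
Fix $c,\delta>0$. Suppose that an algorithm, possibly randomized, runs on such networks in time $O(N^{5/4-\delta})$. Suppose that its output is always at least $\norm{W_3W_2W_1}$, and is at most $N^c\norm{W_3W_2W_1}$ with positive probability. Then, for some $\delta'>0$, Max-3-SAT on $v$ variables can be solved in co-nondeterministic time $O(2^{(1-\delta')v})$.
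\end{thm}

The conclusion means that every true statement ``no assignment satisfies $k$ of these clauses'' has a proof that can be checked in this time. The hypothesis that this is impossible is used, for example, by \citet{chukhin}. Under it, the upper bound guarantee alone costs a polynomial factor, even if $\omega=2$.

\section{Conclusion}

The matrix products in Gram iteration cannot be avoided by choosing another smooth convex bound. Every such bound contains an algorithm for approximate matrix multiplication, and an exact one if it is orthogonally invariant. For sparse networks, a conditional gap between estimating the Lipschitz constant and guaranteeing it holds for all algorithms.

Two questions remain open: whether convexity can be removed from Theorem~\ref{thm:main}, and whether $\wa$ can be replaced by $\omega$ without invariance.

\appendix

\section{Proofs}\label{sec:proofs}

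The group $O(n)^3$ acts on trilinear forms through
\begin{equation}\label{eq:action}
(X,Y,Z)\mapsto(U_1XU_2^\top,\ U_2YU_3^\top,\ U_3ZU_1^\top).
\end{equation}
This action preserves rank and inner products. Each $U_i$ acts on its own factor $\R^n\otimes\R^n$, whose invariants form a line. The invariant forms are therefore the multiples of $M_n$.

\subsection{Proof of Proposition~\ref{prop:amplify}}

\begin{proof}
We may assume $\rho=\rho(T)>0$. Scale $T$ so that $\langle T,M_n\rangle=n^3$, which gives $\norm{T}_F^2=n^3/\rho^2$. Averaging over the group is the orthogonal projection onto the invariants, so a Haar random rotation of $T$ has mean $M_n$.

The tensor product of $k$ independent rotations of $T$ has mean $M_n^{\otimes k}=M_{n^k}$ and squared norm $\rho^{-2k}n^{3k}$. Hence the average $S$ of $\lceil\epsilon^{-2}\rho^{-2k}\rceil$ independent such products satisfies $\E\norm{S-M_{n^k}}_F^2\le\epsilon^2n^{3k}$. Fix an outcome that meets this bound, and let $C$ be its bilinear map. For Gaussian inputs,
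\[
\E\norm{C(X,Y)-XY}_F^2=\norm{S-M_{n^k}}_F^2\le\epsilon^2n^{3k}=\epsilon^2\,\E\norm{XY}_F^2 .
\]

Let $R=\max\{\rank T,n^2\}$. Block recursion evaluates each tensor product in $O(kR^k)$ operations, with a constant depending only on $T$. The total is $O(\epsilon^{-2}k(R/\rho^2)^k)$. Other sizes are padded with zeros to a power of $n$, after dividing $\epsilon$ by the constant $n^{3/2}$. It follows that $n^{\wa}\le R/\rho^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Assume for now that $n\ge1$, and put $m=qn\le d-1$ and $\gamma=\beta\eta^3$. We equip the space $\Sym(m)$ of real symmetric matrices with the inner product $\langle x,y\rangle=\tr(xy)/n$, and write $|\cdot|$ for its norm. Define
\[
\varphi(x)=\frac{f\big(\diag(1,\ I_m+\eta x,\ 0)\big)-1}{\eta},\qquad x\in\Sym(m).
\]
The argument of $f$ always has norm at least $1$. So $\varphi$ is convex and $C^4$ on the whole space, and it has a program of cost $s$. By Definition~\ref{def:smooth},
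\begin{equation}\label{eq:phi}
\varphi(x)\ge\lambda_{\max}(x),\qquad
\varphi(x)\le2+\eta\ \text{ if }\norm{x}\le1,\qquad
|D^4\varphi(x)[u_1,\dots,u_4]|\le\gamma\prod_i\norm{u_i} .
\end{equation}

The Moreau envelope of $\varphi$ is
\[
e(y)=\min_x\ \varphi(x)+\tfrac12|x-y|^2 .
\]
The minimizer $x=x(y)$ is the unique solution of $x+\nabla\varphi(x)=y$. Let $H\succeq0$ be the Hessian of $\varphi$ at $x(y)$, and let $J=(I+H)^{-1}$. By the inverse function theorem, $y\mapsto x(y)$ is a $C^3$ diffeomorphism with derivative $J$. Since $\nabla e(y)=y-x(y)$, the Hessian of $e$ is $I-J$. Differentiating once more gives
\begin{equation}\label{eq:third}
D^3e(y)[u,v,w]=D^3\varphi(x(y))[Ju,Jv,Jw].
\end{equation}
The operator $J$ is a self-adjoint contraction, and $JHJ\preceq I/4$.

For $j\ne k$ and $X\in\R^{n\times n}$, let $\iota_{jk}X\in\Sym(m)$ be the $q\times q$ block matrix with $X$ in block $(j,k)$, $X^\top$ in block $(k,j)$, and zeros elsewhere. For $y\in\Sym(m)$, $U\in O(m)$ and $3\le i\le q$, define
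\[
T_{y,U,i}(X,Y,Z)=D^3e(y)\big[U(\iota_{12}X)U^\top,\ U(\iota_{2i}Y)U^\top,\ U(\iota_{i1}Z)U^\top\big].
\]
The next three lemmas control the rank of these forms, their inner product with $M_n$, and their norm. The first is a variant of the theorem of \citet{bs}.

\begin{lem}\label{lem:rank}
For $y$ in a dense subset of $\Sym(m)$, all the forms $T_{y,U,i}$ have rank at most $9s$.
\end{lem}

\begin{proof}
By \eqref{eq:third}, and since $y\mapsto x(y)$ is a homeomorphism, it suffices to show that $\rank D^3\varphi(x)\le9s$ on a dense set.

Every nonempty open set contains a nonempty open set on which the program follows a single path. Indeed, go down the tree. At a branching node the tested function is continuous on the current open set. Either it vanishes identically there, or it has a constant nonzero sign on a smaller open set.

Along this path, write each product as $ab=((a+b)^2-(a-b)^2)/4$, and each quotient as a product with a reciprocal. We obtain $r\le3s$ gates $z_j=h_j(a_j)$, where $h_j$ is univariate and $a_j$ is affine in $x,z_1,\dots,z_{j-1}$. The output $\varphi$ is affine in $x,z_1,\dots,z_r$. Put $\ell_j=Da_j$. Then
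\[
D^2z_j=h_j''(a_j)\,\ell_j\otimes\ell_j+h_j'(a_j)\,D^2a_j .
\]
By induction there are $C^1$ functions $c_{jk}$ and $c_k$ such that
\[
D^2a_j=\sum_kc_{jk}\,\ell_k\otimes\ell_k,\qquad D^2\varphi=\sum_kc_k\,\ell_k\otimes\ell_k .
\]
Differentiate the second identity and substitute the first. With $\ell'_k=\sum_jc_jc_{jk}\ell_j$, we get
\[
D^3\varphi[u,v,w]=\sum_{k=1}^r\Big(\ell_k(u)\ell_k(v)\,Dc_k[w]+\ell_k(u)\ell'_k(v)\ell_k(w)+\ell'_k(u)\ell_k(v)\ell_k(w)\Big).
\]
This form has rank at most $3r\le9s$.
\end{proof}

The second lemma is where the upper bound guarantee enters. The identities in its proof are of the divided difference type known for spectral functions \citep{ls}.

\begin{lem}\label{lem:signal}
There are $y_0\in\Sym(m)$, an index $i$, and a number $\mu$ with $|\mu|\ge1/(\pi q^2)$, such that for Haar distributed $U\in O(m)$,
\[
\E_U\,T_{Uy_0U^\top,\,U,\,i}=\frac{\mu}{n}\,M_n .
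\]
\end{lem}

\begin{proof}
Let $\bar e(y)=\E_U\,e(UyU^\top)$, and let $\psi(b)=\bar e(b\otimes I_n)$ for $b\in\Sym(q)$. Both functions are $C^3$ and invariant under orthogonal conjugation.

\emph{Two spectra.} Consider the sphere of diagonal matrices $b$ with $\sum_jb_j=0$ and $\sum_jb_j^2=q$. Since $q$ is even, it contains a point $b^-$ with diagonal entries $\pm1$. With $a=\sqrt{q-1}$, it also contains $b^+=\diag(a,-1/a,\dots,-1/a)$.

As $e\le\varphi$, \eqref{eq:phi} gives $\psi(b^-)\le2+\eta$. Now let $y$ be conjugate to $b^+\otimes I_n$, and let $\Pi$ be the projector on its top eigenspace. It has rank $n$, so $|\Pi|=1$. For \emph{every} $x$,
\[
|x-y|\ge\langle\Pi,y-x\rangle\ge a-\lambda_{\max}(x)\ge a-\varphi(x).
\]
Hence $\varphi(x)+\frac12|x-y|^2\ge a-|x-y|+\frac12|x-y|^2\ge a-\frac12$. Since $a\ge\eta+7/2$, we obtain
\begin{equation}\label{eq:gap}
\psi(b^+)-\psi(b^-)\ge1 .
\end{equation}

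\emph{Derivatives of $\psi$.} For skew-symmetric $\Omega$, write $\Omega\cdot b=\Omega b-b\Omega$. Invariance gives $D\psi(b)[\Omega\cdot b]=0$ for all $b\in\Sym(q)$. Differentiating in a direction $P$, and then in a direction $Q$, gives
\begin{align}
D^2\psi[\Omega\cdot b,P]+D\psi[\Omega\cdot P]&=0,\label{eq:inv2}\\
D^3\psi[\Omega\cdot b,P,Q]+D^2\psi[\Omega\cdot Q,P]+D^2\psi[\Omega\cdot P,Q]&=0.\label{eq:inv3}
\end{align}
Let $\mathbf e_j$ be the standard basis of $\R^q$. Put $E_{jk}=\mathbf e_j\mathbf e_k^\top+\mathbf e_k\mathbf e_j^\top$ and $\Omega_{jk}=\mathbf e_j\mathbf e_k^\top-\mathbf e_k\mathbf e_j^\top$. At a diagonal point $b$, set
\[
g_j=D\psi[\mathbf e_j\mathbf e_j^\top],\qquad h_j=D^2\psi[E_{1j},E_{1j}]\ \ (j\ge2),\qquad \mu_i=D^3\psi[E_{12},E_{2i},E_{i1}]\ \ (i\ge3).
\]
For distinct $j,k,l$ we have
\[
\Omega_{jk}\cdot b=(b_k-b_j)E_{jk},\quad
\Omega_{jk}\cdot E_{jk}=2(\mathbf e_j\mathbf e_j^\top-\mathbf e_k\mathbf e_k^\top),\quad
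\Omega_{jk}\cdot E_{kl}=E_{jl},\quad
\Omega_{jk}\cdot E_{jl}=-E_{kl}.
\]
Equation \eqref{eq:inv2} with $\Omega=\Omega_{j1}$ and $P=E_{j1}$ gives $g_j-g_1=h_j(b_j-b_1)/2$. Equation \eqref{eq:inv3} with $\Omega=\Omega_{i2}$, $P=E_{i1}$ and $Q=E_{21}$ gives $h_i-h_2=\mu_i(b_i-b_2)$. With the convention $\mu_1=\mu_2=0$, it follows that for all $i$,
\begin{equation}\label{eq:newton}
g_i=g_1+\tfrac12h_2(b_i-b_1)+\tfrac12\mu_i(b_i-b_1)(b_i-b_2).
\end{equation}

\emph{A large third derivative.} Join $b^-$ to $b^+$ by a unit-speed arc of the sphere, of length at most $\pi\sqrt q$. Along it, $\sum_i\dot b_i=\sum_ib_i\dot b_i=0$. So the first two terms of \eqref{eq:newton} contribute nothing to $\dot\psi=\sum_ig_i\dot b_i$. Let $\mu^*$ be the maximum of $|\mu_i|$ over the arc and over $i$. Since $(b_i-b_j)^2\le2q$,
\[
|\dot\psi|\le\mu^*q\sum_i|\dot b_i|\le\mu^*q^{3/2}.
\]
With \eqref{eq:gap}, this gives $\mu^*\ge1/(\pi q^2)$. Fix $b$ and $i$ attaining the maximum, and put $\mu=\mu_i$ and $y_0=b\otimes I_n$.

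The average in the statement is the form $D^3\bar e(y_0)[\iota_{12}X,\iota_{2i}Y,\iota_{i1}Z]$. Block diagonal orthogonal matrices commute with $y_0$, so this form is invariant under \eqref{eq:action}. It is therefore a multiple of $M_n$. At $X=Y=Z=I_n$ it equals $\mu$, while $M_n$ equals $n$.
\end{proof}

The third lemma applies to the Hessian the inequality of \citet{glaeser} for nonnegative functions.

\begin{lem}\label{lem:norm}
For all $y$, $U$ and $i$, we have $\norm{T_{y,U,i}}_F^2\le200\,\gamma\,q^2\,n\,(1+2\ln n)$.
\end{lem}

\begin{proof}
Write $T=T_{y,U,i}$ and $x=x(y)$. Derivatives of $\varphi$ are taken at $x$ unless stated otherwise.

\emph{A consequence of convexity.} For $z,w\in\Sym(m)$ and $t>0$, Taylor's formula and \eqref{eq:phi} give
\[
0\le D^2\varphi(x\pm tw)[z,z]\le\langle z,Hz\rangle\pm t\,D^3\varphi[z,z,w]+\tfrac12t^2\gamma\norm{w}^2\norm{z}^2 .
\]
Thus $|D^3\varphi[z,z,w]|\le\langle z,Hz\rangle/t+t\gamma\norm{w}^2\norm{z}^2/2$. We polarize with $z=u\pm v$, using $\norm{u\pm v}^2\le2\norm{u}^2+2\norm{v}^2$:
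\begin{equation}\label{eq:glaeser}
D^3\varphi[u,v,w]\le\frac{\langle u,Hu\rangle+\langle v,Hv\rangle}{2t}+\frac{t\gamma}{2}\norm{w}^2\big(\norm{u}^2+\norm{v}^2\big).
\end{equation}

\emph{Gaussian directions.} Let $X\in\R^{n\times n}$ be centered Gaussian, with covariance at most the identity of $\R^{n^2}$. Let $u=J\big(U(\iota_{jk}X)U^\top\big)$. We claim that
\begin{equation}\label{eq:gauss}
\E\langle u,Hu\rangle\le\frac{\E\norm{X}_F^2}{2n},\qquad \E\norm{u}^2\le10m .
\end{equation}
The first bound follows from $JHJ\preceq I/4$ and $|\iota_{jk}X|^2=2\norm{X}_F^2/n$.

For the second, let $B\in\Sym(m)$ have blocks $B_{jk}$. The variance of $\tr(B\,\iota_{jk}X)$ is at most $4\norm{B_{jk}}_F^2\le2\norm{B}_F^2$. Conjugation by $U$ and the contraction $J$ preserve the bound $2\norm{B}_F^2$. So the covariance of $u$ is at most that of $(G+G^\top)/\sqrt2$, where $G$ is a standard Gaussian $m\times m$ matrix. The latter matrix then has the law of $u$ plus an independent centered Gaussian, and Jensen's inequality gives $\E\norm{u}^2\le2\,\E\norm{G}^2$. We have $\E\norm{G}\le2\sqrt m$ \citep{ds}, and $\norm{G}$ has variance at most $1$ by the Gaussian Poincar\'e inequality. Hence $\E\norm{u}^2\le2(4m+1)\le10m$.

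\emph{Singular values of a slice.} Fix $Z$, and let $w=J\big(U(\iota_{i1}Z)U^\top\big)$. Let $\tau_1\ge\dots\ge\tau_{n^2}$ be the singular values of the bilinear form $T(\cdot,\cdot,Z)$. Let $(X_j)$ and $(Y_j)$ be its singular vectors, orthonormal for the Frobenius inner product. For $k\le n^2$ and independent standard Gaussians $\xi_j$, put
\[
X=\sum_{j\le k}\xi_jX_j,\qquad Y=\sum_{j\le k}\xi_jY_j .
\]
Then $\E\,T(X,Y,Z)=\tau_1+\dots+\tau_k\ge k\tau_k$. Each of $X$ and $Y$ has covariance at most the identity, and $\E\norm{X}_F^2=\E\norm{Y}_F^2=k$. Combining \eqref{eq:third}, \eqref{eq:glaeser} and \eqref{eq:gauss}, we get for every $t>0$
\[
k\tau_k\le\frac{k}{2tn}+10\,t\gamma m\norm{w}^2 .
\]
Optimizing over $t$ gives $\tau_k^2\le20\gamma q\norm{w}^2/k$. Summing over $k\le n^2$,
\[
\norm{T(\cdot,\cdot,Z)}_F^2\le20\gamma q\,(1+2\ln n)\,\norm{w}^2 .
\]
Finally, take $Z$ standard Gaussian. The left side has mean $\norm{T}_F^2$, and $\E\norm{w}^2\le10qn$ by \eqref{eq:gauss}.
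\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) By Lemma~\ref{lem:signal}, some $y,U,i$ satisfy $|\langle T_{y,U,i},M_n\rangle|\ge n^2/(\pi q^2)$. The form depends continuously on $y$. By Lemma~\ref{lem:rank}, a small change of $y$ gives a form $T$ with $\rank T\le9s$ and $|\langle T,M_n\rangle|\ge n^2/(4q^2)$. Lemma~\ref{lem:norm} then yields
\[
\rho(T)^2\ge\frac{n^4/(16q^4)}{n^3\cdot200\gamma q^2n(1+2\ln n)}=\frac{1}{3200\,q^6\gamma\,(1+2\ln n)} .
\]

(ii) We have $q\le(\eta+7/2)^2+3\le16(1+\eta)^2$ and $\wa\le3$. If $n\le1$, then $d\le2q$, so $d^{\wa}\le32(1+\eta)^2d^2$ and the claim holds. If $n\ge2$, then $n\ge d/(2q)$. Proposition~\ref{prop:amplify} and (i) give
\[
9(s+d^2)\ge\rho(T)^2n^{\wa}\ge\frac{d^{\wa}}{25600\,q^9\gamma\,(1+2\ln d)} .
\]

(iii) The case $n=0$ is trivial. Otherwise $\varphi$ and $e$ are invariant under orthogonal conjugation. The form averaged in Lemma~\ref{lem:signal} then does not depend on $U$, so $T_{y_0,I,i}=\mu M_n/n$ with $\mu\ne0$. By Lemma~\ref{lem:rank}, $M_n$ is a limit of forms of rank at most $9s$. Bini's theorem gives $9s\ge n^\omega$.
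\end{proof}

\subsection{Proof of Proposition~\ref{prop:poly}}

The argument is a Markov inequality for homogeneous polynomials, in the spirit of \citet{rs}. All implied constants are absolute.

\begin{proof}
Let $f=P^{1/p}$, which is smooth away from $0$. Take $A$ and $B$ with $f(A)=1$ and $f(B)\le1$, and let $u(t)=P(A+tB)$. Then $u(0)=1$, and the triangle inequality gives $|u(t)|\le(1+|t|)^p$ for real $t$.

Let $\zeta$ be a standard Cauchy variable. The Poisson inequality in a half-plane, applied to each linear factor of $u$, gives for complex $z$
\[
\ln|u(z)|\le\E\ln\big|u(\operatorname{Re}z+\zeta\operatorname{Im}z)\big| .
\]
Put $r=1/(2p\ln p)$, which is less than $1/2$. For $|z|\le r$,
\[
\ln|u(z)|\le p\big(r+\E\ln(1+r|\zeta|)\big)=O\big(pr\ln(1/r)\big)=O(1),
\]
where the expectation is estimated by splitting at $|\zeta|=1/r$. By the Schwarz lemma, $|u(z)-1|\le1/2$ on a disc of radius $\Omega(r)$ around $0$. On this disc $u^{1/p}$ is holomorphic and equals $1+O(1/p)$. Cauchy's estimate gives
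\[
|D^4f(A)[B,B,B,B]|=O(p^{-1}r^{-4})=O(p^3\ln^4p).
\]

For general $A\ne0$ and $B$, homogeneity multiplies this bound by $f(B)^4/f(A)^3$. When $\norm{A}\ge1$, this factor is at most $\Lambda^{4/p}\norm{B}^4$. Polarization of a symmetric $4$-linear form loses only a constant, so we may take $\beta=O(\Lambda^{4/p}p^3\ln^4p)$. Since $\eta=\Lambda^{1/p}-1\le\Lambda^{1/p}(\ln\Lambda)/p$, the stated bound on $\beta\eta^3$ follows.

A program of cost $s$ for $P$ gives one of cost $s+1$ for $f$. Theorem~\ref{thm:main}(ii) completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sparse}}

\begin{proof}
We may assume that $\delta\le1/4$ and that $v$ is a large multiple of $5$. There are $O(v^3)$ distinct clauses. Split the variables into three groups of size $v/5$ and one group of size $2v/5$, with assignments $x,y,z$ and $b$. Every clause misses at least one group. Assign it to a group that it misses.

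Let $\theta=2^{v+1}$. Let $F(y,z,b)$ be $\theta$ raised to the number of satisfied clauses among those assigned to the group of $x$. Define $G(x,z,b)$, $H(x,y,b)$ and $L(x,y,z)$ in the same way for the groups of $y$, $z$ and $b$. If at most $k^*$ clauses can be satisfied, and this value is attained, then
\[
S=\sum_{x,y,z,b}L(x,y,z)\,H(x,y,b)\,G(x,z,b)\,F(y,z,b)
\]
satisfies $\theta^{k^*}\le S\le2^v\theta^{k^*}<\theta^{k^*+1}$. So $S$ determines $k^*$.

Define a matrix $C$, with rows indexed by $(x,y')$ and columns by $(y,z)$, by
\[
C_{(x,y'),(y,z)}=\sum_bH(x,y',b)\,G(x,z,b)\,F(y,z,b).
\]
It has $2^{4v/5}$ entries of $v^{O(1)}$ bits. Given $C$, we can compute $S=\sum_{x,y,z}L(x,y,z)\,C_{(x,y),(y,z)}$ in time $2^{4v/5}v^{O(1)}$.

The map $u\mapsto Cu$ is a product $V_3V_2V_1$ of three layers, with $2^{4v/5}$ weights each:
\begin{align*}
u_1(z,b)&=\sum_yF(y,z,b)\,u(y,z),\\
u_2(x,b)&=\sum_zG(x,z,b)\,u_1(z,b),\\
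(Cu)(x,y')&=\sum_bH(x,y',b)\,u_2(x,b).
\end{align*}
The nondeterministic algorithm guesses an integer matrix $C'$ with the same shape as $C$ and the same bound on bit lengths. It forms
\[
W_1=\begin{pmatrix}V_1\\ I\end{pmatrix}\oplus(1),\qquad
W_2=\begin{pmatrix}V_2&0\\0&I\end{pmatrix}\oplus(1),\qquad
W_3=\Big(2^{v^2}\begin{pmatrix}V_3&-C'\end{pmatrix}\Big)\oplus(1).
\]
This network has size $N=2^{4v/5}v^{O(1)}$, and $W_3W_2W_1=\big(2^{v^2}(C-C')\big)\oplus(1)$. Its Lipschitz constant is $1$ if $C'=C$, and at least $2^{v^2}>N^c$ otherwise.

Run the assumed algorithm, guessing its random bits, and reject if the output exceeds $N^c$. The output is always an upper bound, so every surviving branch has $C'=C$. Some branch survives, by the assumption of positive probability. A surviving branch computes $k^*$ from $C'$, and accepts exactly when $k^*$ is below the given threshold $k$. The total time is $2^{(1-4\delta/5)v}v^{O(1)}$.
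\end{proof}

\end{document}
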